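# On Private Convex Optimization Between the Item and User Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ users hold $m$ items each. The optimal risk of stochastic convex optimization under user-level privacy $\varepsilon$ equals the optimal risk under item-level privacy $\varepsilon/\sqrt m$. We ask how well an algorithm with this risk can protect $k$ items of one user. Group privacy gives $\varepsilon\min\{1,k/\sqrt m\}$. We give an algorithm that achieves $\varepsilon\sqrt{k/m}$, simultaneously for every $k$ and every choice of the $k$ items, with no smoothness assumption. Up to logarithmic factors, its risk is optimal at each level $k$ separately.

The algorithm needs $\widetilde O(m/\varepsilon^2)$ users, and this threshold is optimal: with fewer users, the square-root guarantee costs a polynomial factor in some dimension. We also determine the cost of the guarantee for low-dimensional strongly convex empirical risk minimization with many users. The main tool is a stable way of clipping the spectrum of each user's gradients, combined with Gaussian noise shaped by the data.

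## 1 Introduction

A guarantee of differential privacy (DP) (Dwork et al., 2006) refers to a unit of data. Item-level DP hides one record, and user-level DP hides all records of one person. Many secrets lie between the two. An illness, for example, may show up in thirty of a person's thousand messages, and the curator does not know which thirty.

For convex optimization, both ends are well understood. Privacy contributes about $\sqrt d/(\varepsilon nm)$ to the excess risk at the item level (Bassily et al., 2014; 2019). It contributes about $\sqrt d/(\varepsilon n\sqrt m)$ at the user level (Levy et al., 2021; Ghazi et al., 2023a; Asi & Liu, 2024). Ghazi et al. (2023a) explain the factor $\sqrt m$ by deletion stability: in randomly ordered data, deleting $m$ prescribed items moves the minimizer only about $\sqrt m$ times as far as deleting one. Their algorithm typically returns the minimizer plus Gaussian noise, an output that does not depend on who owns which item.

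This suggests that any $k$ items of a user should enjoy privacy $\varepsilon\sqrt{k/m}$ at no extra cost. Deletion stability does not prove it, because the $k$ items may be chosen after seeing the data. Their gradients can then be aligned, and move the minimizer $k$ times as far as one item does. We show that the square-root guarantee is nevertheless free when $n\gtrsim m/\varepsilon^2$, and that it is not free in general below this threshold.

### 1.1 Background

A dataset is $\boldsymbol x=(x_{i,j})\in\mathcal X^{n\times m}$, with row $i$ belonging to user $i$. Put $N=nm$. Two datasets are *$k$-neighbors* if they differ in at most $k$ entries, all in one row. We assume $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Definition 1.1 (Graded DP).** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP at level $k$* if
$$\Pr[\mathcal M(\boldsymbol x)\in E]\le e^\varepsilon\Pr[\mathcal M(\boldsymbol x')\in E]+\delta$$
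for all $k$-neighbors $\boldsymbol x,\boldsymbol x'$ and all events $E$. It is *$(\varepsilon,\delta)$-graded DP* if it is $(\varepsilon\sqrt{k/m},\delta)$-DP at level $k$ for every $k\in[m]$.

Level $1$ is item-level DP and level $m$ is user-level DP. The definition makes no assumption on the data.

**Convex Optimization.** Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with diameter at most $R$. The loss $\ell(\theta;x)$ is convex and $G$-Lipschitz in $\theta\in\mathcal K$, and sometimes also $\mu$-strongly convex. We write $\mathcal L(\theta;\boldsymbol x)$ for its average over a dataset and $\mathcal L(\theta;\mathcal D)$ for its mean under a distribution.

In *stochastic convex optimization* (SCO), the items are i.i.d. from $\mathcal D$ and the objective is $\mathcal L(\cdot;\mathcal D)$. In *empirical risk minimization* (ERM), the objective is $\mathcal L(\cdot;\boldsymbol x)$. As in Ghazi et al. (2023a), ERM accuracy is measured on input $\boldsymbol x^\pi$, a uniformly random rearrangement of the $N$ entries of an arbitrary $\boldsymbol x$. *Excess risk* means expected suboptimality. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(nmd/\delta)$ only.

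### 1.2 Our Results

**DP-SCO.** For $n\ge\widetilde\Omega(m/\varepsilon^2)$ and every $d$, we give a graded DP algorithm with excess risk $\widetilde O(RG\xi)$, where
$$\xi=\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}.$$
For strongly convex losses the risk is $\widetilde O(G^2\xi^2/\mu)$ (Theorem 5.1). These are the optimal rates for user-level DP alone.

Earlier guarantees imply graded DP only at a polynomial cost. One must run an item-level algorithm with parameter $\varepsilon/m$, or a user-level algorithm with parameter $\varepsilon/\sqrt m$. Either choice loses a factor $\sqrt m$ in the privacy term. Even for an algorithm that is optimal at both ends, group privacy would lose $m^{1/4}$, because of the level $k=\sqrt m$.

**DP-ERM.** With the same number of users, we obtain excess risk $\widetilde O\big(RG\sqrt{d+m}/(\varepsilon n\sqrt m)\big)$. This is the user-level rate when $d\ge m$. For $d\le m$ and $n\ge\widetilde\Omega(m^3/\varepsilon^2)$, we improve $\sqrt{d+m}$ to $(dm)^{1/4}$. The rates are again squared for strongly convex losses (Theorem 4.1).

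**Tightness.** Appendix A proves three lower bounds, for polynomially small $\delta$.

1. For each $k$, our SCO rates are optimal even among algorithms that are $(\varepsilon\sqrt{k/m},\delta)$-DP only at level $k$.
2. The number of users is optimal. If $1/\varepsilon^2\le n\le m/\varepsilon^2$, then in some dimension graded DP forces risk $\widetilde\Omega\big((m/(\varepsilon^2n))^{1/4}RG\xi\big)$.
3. The factor $(dm)^{1/4}$ is optimal for strongly convex ERM. For $d\le m$, $\varepsilon\le 1/12$ and $n\ge\widetilde\Omega(m^3/\varepsilon^2)$, the optimal risk is $\widetilde\Theta\big(G^2\sqrt{dm}/(\mu\varepsilon^2n^2m)\big)$.

| | User-level DP (previous work) | Graded DP (from previous work) | Graded DP (our results) |
|---|---|---|---|
| SCO | $\sqrt d$ | $\sqrt{dm}$ | $\sqrt d$, for $n\ge\widetilde\Omega(m/\varepsilon^2)$ |
| ERM, $d\ge m$ | $\sqrt d$ | $\sqrt{dm}$ | $\sqrt d$, for $n\ge\widetilde\Omega(m/\varepsilon^2)$ |
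| ERM, $d\le m$ | $\sqrt d$ | $\sqrt{dm}$ | $(dm)^{1/4}$, for $n\ge\widetilde\Omega(m^3/\varepsilon^2)$ |

*Table 1. The privacy term of the excess risk for convex Lipschitz losses, in units of $RG/(\varepsilon n\sqrt m)$ and up to logarithmic factors.*

## 2 Technical Overview

The basic task is to release the sum of $N$ vectors in the unit ball.

**Shaping the Noise.** Suppose the vectors are random signs times a unit vector $v$. Flipping $k\le\sqrt m$ of them produces another typical dataset and moves the sum by $2k$. Clipping cannot help here, so we need more noise along $v$. We can afford it, because few directions have large variance.

Let $U_i$ be the $d\times m$ matrix of user $i$'s vectors, and let $H\approx I+\frac1n\sum_iU_iU_i^\top$. Typically $\|H^{-1/2}U_i\|_{\rm op}=O(1)$. This one inequality shows that all $\binom mk$ sums of $k$ columns have length $O(\sqrt k)$ after whitening by $H$. Noise with covariance $H$ has expected squared length only about $d+m$.

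**Spectral Clipping.** To enforce the inequality on arbitrary data, we project the all-ones vector onto the set of weights $a$ for which $\|H^{-1/2}U_i\operatorname{diag}(a)\|_{\rm op}$ is small. Changing $k$ items moves $a$ by $O(\sqrt k)$ in Euclidean norm. We then weight the vectors by the *squares* of these weights. In the factorization $a^2-a'^2=(a+a')(a-a')$, the first factor supplies the operator norm bound and the second supplies $\sqrt k$.

The matrix $H$ also depends on the data, so one user's change disturbs the weights of the others. A private test ensures that the total amount of clipping is small. The combined disturbance is then $O(\sqrt k)$ once $n\gtrsim m/\varepsilon^2$.

**From Sums to DP-ERM and DP-SCO.** Each noisy answer reveals something about $H$, however large the noise is. This limits the number of gradient queries. We smooth the losses and use an accelerated method to stay within the limit.

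**Lower Bounds.** If the items are signed basis vectors, a user's sum can be redrawn independently by editing only about $\sqrt{dm}$ items. Privacy at that level is therefore as costly as user-level privacy. Graded DP requires it with the smaller parameter $\varepsilon(d/m)^{1/4}$.

**Comparison to Previous Work.** Optimal user-level rates for non-smooth losses in polynomial time are due to Asi & Liu (2024). Later work improves the running time (Lowy et al., 2024) and treats heavy tails (Lowy, 2026). These results concern a single level.

Graded DP is an instance of privacy with respect to a metric (Chatzikokolakis et al., 2013). Units smaller than a person appear in element-level DP (Asi et al., 2019) and per-attribute DP (Ghazi et al., 2023c). When attributes occupy separate coordinates of a query, the Gaussian mechanism already has a square-root guarantee; our items have no such structure. Ghazi et al. (2023b) prove a square-root bound for any item-level DP algorithm when items are *independently resampled*, whereas our changes are adversarial.

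We use several known ideas. The permutation-invariance argument and the form of the test come from Ghazi et al. (2023a), who build on Dwork & Lei (2009) and Kohli & Laskowski (2023). Noise shaped by an empirical covariance appears in Brown et al. (2021), and is combined with stable weights by Brown et al. (2023) and Kuditipudi et al. (2023). Reweighting under a spectral constraint comes from robust statistics (Diakonikolas et al., 2016; Steinhardt et al., 2018).

## 3 Mean Queries with Graded Privacy

Throughout, $C$ denotes a sufficiently large absolute constant, and
$$\Lambda=\ln(2/\delta),\qquad \kappa=4\Lambda\sqrt m/\varepsilon,\qquad L=C\ln(Nd).$$

An *analyst* asks $T$ queries $q_t$, each mapping $\mathcal X$ to the unit ball of $\mathbb R^d$ and depending on the earlier answers. It then produces an output. In a *$\zeta$-ideal run*, each answer is the average of $q_t$ over the dataset plus Gaussian noise. Given the past, this noise has mean zero and expected squared norm at most $T\zeta^2$.

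**Theorem 3.1.** *Let $n\ge C\Lambda^2m/\varepsilon^2$ and $T\le\varepsilon^2n^2/(C\Lambda^2m)$. For every analyst there is an $(\varepsilon,\delta)$-graded DP algorithm with the following property. For every $\boldsymbol x$, its output on $\boldsymbol x^\pi$ is within total variation distance $N^{-2}$ of the output of a $\zeta$-ideal run on $\boldsymbol x$, where*
$$\zeta=O\left(\frac{\sqrt{\Lambda(Ld+m)}}{\varepsilon n\sqrt m}\right).$$

The theorem follows from Theorems 3.3 and 3.4.

### 3.1 Stabilizers & A Generic Algorithm

An *array* is a family $g=(g_{i,j})$ of $n\times m$ vectors in the unit ball.

**Definition 3.2.** A *$(B,B',D)$-stabilizer*, where $B,B',D\ge1$, maps each array $g$ to a score $Q\ge0$, a vector $\psi$ and a positive definite matrix $\widehat H$. We require the following, where $g'$ is any $k$-neighbor of $g$, with values $Q',\psi',\widehat H'$.

- **(S1)** $|Q-Q'|\le2\sqrt k$.
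- **(S2)** If $Q,Q'\le3\kappa$, then
$$\|\widehat H^{-1/2}(\psi'-\psi)\|\le B\sqrt k,\qquad \|\widehat H^{-1/2}(\widehat H'-\widehat H)\widehat H^{-1/2}\|_F\le B'\sqrt k/n.$$
- **(S3)** There is a permutation-invariant matrix $H(g)$ of trace at most $D$ such that, with probability at least $1-N^{-4}$, the array $g^\pi$ has $Q=0$, $\psi=\sum_{i,j}g_{i,j}$ and $\widehat H=H(g)$.

**Algorithm 1** $\mathsf{GradedMeans}$

1. Set $\sigma=7B\sqrt{Tm\Lambda}/(\varepsilon N)$.
2. For $t=1,\dots,T$, apply the stabilizer to the array $(q_t(x_{i,j}))$ to get $Q_t,\psi_t,\widehat H_t$. Answer with a sample from $\mathcal N(\psi_t/N,\sigma^2\widehat H_t)$.
3. Draw $r\in[0,2\kappa]$ with density proportional to $\exp(-\varepsilon|r-\kappa|/(4\sqrt m))$.
4. If $\max_tQ_t\le r$, return the analyst's output. Otherwise return $\perp$.

The analyst is simulated internally, and only Step 4 releases anything.

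**Theorem 3.3.** *If $n\ge10B'\Lambda\sqrt{Tm}/\varepsilon$, then Algorithm 1 satisfies the conclusion of Theorem 3.1 with $\zeta=7B\sqrt{\Lambda D}/(\varepsilon n\sqrt m)$.*

*Proof.* **Privacy Analysis.** Fix $k$-neighbors $\boldsymbol x,\boldsymbol x'$ and let $\varepsilon_k=\varepsilon\sqrt{k/m}$. Stop the transcript before the first query on which either dataset has score above $3\kappa$. This is the same rule in both executions. By (S1), both scores then exceed $2\kappa$ and the output is $\perp$, so stopping does not change either output distribution.

Consider a query that is answered. After an affine change of variables, its two answer distributions are $\mathcal N(0,I)$ and $\mathcal N(v,I+E)$. By (S2),
$$\|v\|\le \frac{B\sqrt k}{N\sigma},\qquad \|E\|_F\le \frac{B'\sqrt k}{n}.$$
Let $\alpha=1+4\Lambda/\varepsilon_k\in[2,5\Lambda/\varepsilon_k]$. The assumption on $n$ gives $\alpha\|E\|_{\rm op}\le1/2$. The Rényi divergence of order $\alpha$ is
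$$\frac\alpha2v^\top(I+\alpha E)^{-1}v+\frac{\alpha\ln\det(I+E)-\ln\det(I+\alpha E)}{2(\alpha-1)}\le\alpha\left(\|v\|^2+\|E\|_F^2\right),$$
where we used $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$.

Both $\|v\|^2$ and $\|E\|_F^2$ are at most $\varepsilon_k^2/(49T\Lambda)$. Rényi bounds add under adaptive composition, and a bound $\rho$ of order $\alpha$ implies $(\rho+\Lambda/(\alpha-1),\delta/2)$-indistinguishability (Mironov, 2017). Here $\rho\le\varepsilon_k/4$, so the stopped transcripts are $(\varepsilon_k/2,\delta/2)$-indistinguishable.

Given a complete transcript, the two values of $\max_tQ_t$ differ by at most $2\sqrt k$. Shifting $r$ by this amount changes its density by a factor of at most $e^{\varepsilon_k/2}$, except on an end interval of mass at most
$$\frac{e^{-\Lambda}(e^{1/2}-1)}{2(1-e^{-\Lambda})}\le\frac\delta2.$$
So the test costs another $(\varepsilon_k/2,\delta/2)$, and basic composition proves privacy.

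**Accuracy Analysis.** Consider the run that uses the exact sum and the covariance $\sigma^2H$. It is $\zeta$-ideal, since $\sigma^2D=T\zeta^2$. Its queries depend only on the multiset of items and on the random coins, so they are independent of $\pi$. Hence the event in (S3) holds for all of them, except with probability $TN^{-4}\le N^{-2}$. On this event, Algorithm 1 with the same coins gives the same answers and passes the test. ∎

### 3.2 A Stabilizer from Spectral Clipping

**Theorem 3.4.** *If $n\ge144\kappa^2$, there is a $(72,\,1728,\,Ld+m)$-stabilizer.*

Let $U_i$ have columns $g_{i,1},\dots,g_{i,m}$. Define
$$H=LI+\frac1n\sum_iU_iU_i^\top,\qquad \mathcal C_s(U,H)=\left\{a\in[0,1]^m:\|H^{-1/2}U\operatorname{diag}(a)\|_{\rm op}\le s\right\}.$$
Each $\mathcal C_s$ is compact, convex and closed under setting coordinates to zero.

**Algorithm 2** $\mathsf{SpectralClip}$

1. Let $a_i$ be the Euclidean projection of $\mathbf 1$ onto $\mathcal C_6(U_i,H)$, and let $W_i=U_i\operatorname{diag}(a_i)^2$.
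2. Set $\psi=\sum_iW_i\mathbf 1$ and $\widehat H=LI+\frac1n\sum_iW_iW_i^\top$.
3. Set
$$Q=\min\Big\{4\kappa,\ \min_{t\ge0}\Big[\frac{nt}{2\sqrt m}+\sum_i\operatorname{dist}\big(\mathbf 1,\mathcal C_{2+t}(U_i,H)\big)\Big]\Big\}.$$

The following lemma controls the two ways in which a user's weights can move.

**Lemma 3.5.** *Let $a$ be the projection of $\mathbf 1$ onto $\mathcal C_6(U,H)$.*

*(a) Suppose $U'$ agrees with $U$ outside a set $S$ of at most $k$ columns, and $a'$ is the projection onto $\mathcal C_6(U',H)$. Then $\|(a-a')_{S^c}\|\le\sqrt k$.*

*(b) Suppose $H\preceq(1+\eta)H'$ and $H'\preceq(1+\eta)H$ with $\eta\le1/2$, and $a'$ is the projection onto $\mathcal C_6(U,H')$. Then $\|a-a'\|\le4\sqrt\eta\,\|\mathbf 1-b\|$ for every $b\in\mathcal C_3(U,H)\cap\mathcal C_3(U,H')$.*

*Proof.* Write $\varphi(v)=\|\mathbf 1-v\|^2$. If $a$ is the projection of $\mathbf 1$ onto a convex set containing $v$, then
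$$\|v-a\|^2\le\varphi(v)-\varphi(a).\tag{1}$$

(a) Obtain $v$ from $a$, and $v'$ from $a'$, by zeroing the coordinates in $S$. This raises $\varphi$ by at most $k$. Also $v\in\mathcal C_6(U',H)$ and $v'\in\mathcal C_6(U,H)$. Adding two instances of (1) gives
$$\|v-a'\|^2+\|v'-a\|^2\le2k.$$
Each term on the left is at least $\|(a-a')_{S^c}\|^2$.

(b) Let $v=(1-2\eta)a+2\eta b$. It lies in $\mathcal C_6(U,H')$, because $6(1-2\eta)(1+\eta)+6\eta\le6$. By convexity, $\varphi(v)\le\varphi(a)+2\eta\varphi(b)$. The symmetric construction shows that $\varphi(a)\le\varphi(a')+2\eta\varphi(b)$. Hence (1) gives $\|v-a'\|^2\le4\eta\varphi(b)$. It also gives $\|v-a\|=2\eta\|b-a\|\le2\eta\sqrt{\varphi(b)}$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 3.4.* Let $g,g'$ differ in a set $S$ of at most $k$ entries of row $i_0$, and put $\eta=k/n$. Then $H\preceq H'+\eta I\preceq(1+\eta)H'$, and symmetrically. Since $\kappa\ge4\sqrt m$, we have $n\ge576\kappa\sqrt m$ and $\eta\le1/2304$.

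If $Q<4\kappa$, let $t$ and $b_i\in\mathcal C_{2+t}(U_i,H)$ attain the minimum in Step 3. Then $t\le8\kappa\sqrt m/n\le1/72$.

**(S1).** By symmetry it suffices to show $Q'\le Q+2\sqrt k$, and we may assume $Q<4\kappa$. Zero the coordinates of $b_{i_0}$ in $S$. Since $(2+t)\sqrt{1+\eta}\le2+t+2\eta$, the resulting vectors are feasible for $g'$ with parameter $t+2\eta$. The objective rises by at most $k/\sqrt m+\sqrt k\le2\sqrt k$.

**(S2).** Now $\sum_i\|\mathbf 1-b_i\|\le3\kappa$, and each $b_i$ lies in $\mathcal C_3(U_i,H)\cap\mathcal C_3(U_i,H')$. The matrix $H-\widehat H$ is positive semidefinite, with trace at most
$$\frac4n\sum_i\|\mathbf 1-a_i\|_1\le\frac{12\kappa\sqrt m}n\le1.$$
So $H\preceq2\widehat H$ and $H'\preceq4\widehat H$. For $X_i=U_i\operatorname{diag}(a_i)$ and $X_i'=U_i'\operatorname{diag}(a_i')$, this gives
$$\|\widehat H^{-1/2}X_i\|_{\rm op},\ \|\widehat H^{-1/2}X_i'\|_{\rm op}\le12.\tag{2}$$
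The same bound holds for $W_i$ and $W_i'$.

Let $e_i=a_i-a_i'$, except that the coordinates of $e_{i_0}$ in $S$ are set to zero. First replace $H$ by $H'$, and then replace $U_{i_0}$ by $U'_{i_0}$. Parts (b) and (a) of Lemma 3.5 give
$$\sum_i\|e_i\|\le4\sqrt{k/n}\cdot3\kappa+\sqrt k\le2\sqrt k.\tag{3}$$

For $i\ne i_0$ we have
$$W_i-W_i'=(X_i+X_i')\operatorname{diag}(e_i).$$
For $i=i_0$ there are two more terms, $X_i\operatorname{diag}(a_i\mathbf 1_S)-X_i'\operatorname{diag}(a_i'\mathbf 1_S)$, whose diagonals have norm at most $\sqrt k$. By (2) and (3), both
$$\sum_i\|\widehat H^{-1/2}(W_i-W_i')\mathbf 1\|\quad\text{and}\quad\sum_i\|\widehat H^{-1/2}(W_i-W_i')\|_F$$
are at most $24\cdot2\sqrt k+24\sqrt k=72\sqrt k$. The first bound gives $B=72$. The second gives $B'=24\cdot72$, using (2) and
$$WW^\top-W'W'^\top=(W-W')W^\top+W'(W-W')^\top.$$

**(S3).** The matrix $H$ is permutation invariant and has trace at most $Ld+m$. After a random permutation, $H^{-1/2}U_iU_i^\top H^{-1/2}$ is a sum of $m$ positive semidefinite matrices sampled without replacement. Each has norm at most $1/L$, and the expected sum is at most $I$.

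The matrix Chernoff bound for sampling without replacement (Tropp, 2011) says that such a sum has norm above $4$ with probability at most $d(e/4)^{4L}\le de^{-L}$. Thus $\mathbf 1\in\mathcal C_2(U_i,H)$ for all $i$, except with probability $nde^{-L}\le N^{-4}$. In that case $Q=0$ and every $a_i=\mathbf 1$. ∎

## 4 Graded DP-ERM

**Theorem 4.1.** *There is an $(\varepsilon,\delta)$-graded DP algorithm with excess empirical risk $O(RG\zeta)$ for convex losses, and one with excess empirical risk $O(G^2\zeta^2/\mu)$ for $\mu$-strongly convex losses, where:*

*(a) $\zeta=\widetilde O\big(\sqrt{d+m}/(\varepsilon n\sqrt m)\big)$, if $n\ge\widetilde\Omega(m/\varepsilon^2)$;*

*(b) $\zeta=\widetilde O\big((dm)^{1/4}/(\varepsilon n\sqrt m)\big)$, if $d\le m$ and $n\ge\widetilde\Omega(m^3/\varepsilon^2)$.*

We use the following result of Ghadimi & Lan (2013). Let $F$ be $\beta$-smooth and $\lambda$-strongly convex on a closed convex set, and let the initial point have suboptimality at most $V$. Suppose that unbiased gradients of variance at most $s^2$ are available at feasible points. Then their multistage accelerated method reaches expected suboptimality $\gamma$ within
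$$O\left(\sqrt{\beta/\lambda}\,\log(2+V/\gamma)+s^2/(\lambda\gamma)\right)\tag{4}$$
queries.

**Lemma 4.2.** *In either case of Theorem 4.1, for every $\lambda>0$ and $\theta_0\in\mathcal K$, a graded DP algorithm minimizes $F(\theta)=\mathcal L(\theta;\boldsymbol x)+\frac\lambda2\|\theta-\theta_0\|^2$ on input $\boldsymbol x^\pi$ to expected suboptimality $O(G^2\zeta^2/\lambda)$.*

*Proof.* Restrict $\mathcal K$ to the ball of radius $2G/\lambda$ around $\theta_0$. This set contains the minimizer, and $F$ varies on it by $O(G^2/\lambda)$. Take $\zeta$ from Theorem 3.3, with the stabilizer of Theorem 3.4 in case (a) and that of Theorem B.1 in case (b). If $\zeta\ge1/2$, return $\theta_0$.

Otherwise, as in Bassily et al. (2019), replace each loss by its Moreau envelope
$$\min_{v\in\mathcal K}\ \ell(v;x)+\tfrac\beta2\|\theta-v\|^2,\qquad\beta=\lambda/\zeta^2.$$
The envelope is convex and $\beta$-smooth. On $\mathcal K$, its gradient has norm at most $G$, and it is within $G^2/(2\beta)$ of the loss.

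Run the accelerated method as the analyst, with $T=\lceil C\zeta^{-1}\ln(1/\zeta)\rceil$. Its queries are the envelope gradients divided by $G$, and it adds the gradient of the regularizer itself. In an ideal run $s^2=G^2T\zeta^2$, so by (4) these $T$ queries suffice for $\gamma=O(G^2\zeta^2/\lambda)$. Return $\theta_0$ in place of $\perp$. The total variation error $N^{-2}\le\zeta^2$ adds $O(G^2\zeta^2/\lambda)$.

It remains to check that $n\ge10B'\Lambda\sqrt{Tm}/\varepsilon$. In case (a), $T=\widetilde O(\varepsilon n)$ and $B'=O(1)$, so $n\ge\widetilde\Omega(m/\varepsilon)$ suffices. In case (b), $T=\widetilde O(\varepsilon nm^{1/4})$ and $B'=2\sqrt m$, so $n\ge\widetilde\Omega(m^{9/4}/\varepsilon)$ suffices. ∎

*Proof of Theorem 4.1.* For convex losses, take $\lambda=G\zeta/R$. The excess risk is at most $\lambda R^2/2+O(G^2\zeta^2/\lambda)=O(RG\zeta)$.

For strongly convex losses, $\mathcal K$ has diameter at most $2G/\mu$. Hence $\ell-\frac\mu2\|\cdot-\theta_0\|^2$ is convex and $3G$-Lipschitz. Apply Lemma 4.2 to it with $\lambda=\mu$. ∎

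## 5 Graded DP-SCO

**Theorem 5.1.** *Let $n\ge\widetilde\Omega(m/\varepsilon^2)$. There are $(\varepsilon,\delta)$-graded DP algorithms with excess population risk*
$$\widetilde O\left(RG\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\Big)\right)\quad\text{and}\quad\widetilde O\left(\frac{G^2}\mu\Big(\frac1{nm}+\frac d{\varepsilon^2n^2m}\Big)\right)$$
*for convex and $\mu$-strongly convex losses, respectively.*

The proof uses the localization method of Feldman et al. (2020).

*Proof.* Split the users into $J+1$ batches of equal size, where $J=\lceil\log_2N\rceil$, discarding any remainder. Each batch is used once, so graded DP is preserved. Let $\zeta$ be as in Theorem 4.1(a) for one batch, and put $\nu=\zeta+\sqrt{J/N}$. Since $n\ge m/\varepsilon^2$, we have $1/(\varepsilon n)\le1/\sqrt{nm}$. Therefore $\nu=\widetilde O(\xi)$.

**Convex Losses.** Start from any $\widehat\theta_0\in\mathcal K$. In phase $h\in[J]$, apply Lemma 4.2 to batch $h$, with center $\widehat\theta_{h-1}$ and $\lambda_h=4^h\lambda$, to get $\widehat\theta_h$. The lemma applies because i.i.d. data are exchangeable.

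Let $\theta_h^*$ minimize the regularized *population* objective of phase $h$. The regularized empirical minimizer has expected suboptimality $O(G^2J/(\lambda_hN))$ for this objective (Shalev-Shwartz et al., 2009). Together with Lemma 4.2 and strong convexity, this gives
$$\mathbb E\|\widehat\theta_h-\theta_h^*\|^2=O(G^2\nu^2/\lambda_h^2).\tag{5}$$

Let $\theta_0^*$ minimize $\mathcal L(\cdot;\mathcal D)$. The optimality of $\theta_h^*$ implies
$$\mathcal L(\theta_h^*;\mathcal D)-\mathcal L(\theta_{h-1}^*;\mathcal D)\le\tfrac{\lambda_h}2\|\theta_{h-1}^*-\widehat\theta_{h-1}\|^2.$$
Sum over $h$, add $G\|\widehat\theta_J-\theta_J^*\|$, and apply (5). The excess risk of $\widehat\theta_J$ is
$$O\left(\lambda\,\mathbb E\|\widehat\theta_0-\theta_0^*\|^2+G^2\nu^2/\lambda\right).\tag{6}$$
Taking $\lambda=G\nu/R$ gives $O(RG\nu)$.

**Strongly Convex Losses.** Obtain $\widehat\theta_0$ by applying Theorem 4.1(a) to the remaining batch. As in (5), $\mathbb E\|\widehat\theta_0-\theta_0^*\|^2=O(G^2\nu^2/\mu^2)$. Now (6) with $\lambda=\mu$ gives $O(G^2\nu^2/\mu)$. ∎

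## 6 Discussion & Open Problems

The rows of the dataset need not be people. Cut a stream into consecutive blocks of $m$ items. Any $k$ items within a window of length $m$ meet at most two blocks, so a graded DP algorithm protects them with parameters $(\varepsilon\sqrt{2k/m},4\delta)$.

Except for Theorem 4.1(b), our algorithms solve polynomially many convex programs of polynomial size. We have assumed exact solutions and have not tracked numerical precision. We do not know an efficient algorithm with the rate of Theorem 4.1(b), or whether that rate needs as many as $m^3/\varepsilon^2$ users.

The threshold $m/\varepsilon^2$ is sharp for a statement that covers all dimensions. Below it, we have not determined the optimal risk for each $d$. In particular, graded DP might be free with fewer users when $d\gg m$.

## A On Lower Bounds for Graded DP-SCO and DP-ERM

The terms $RG/\sqrt{nm}$ and $G^2/(\mu nm)$ are necessary without privacy (Agarwal et al., 2012). For the other terms we use the fingerprinting method (Bun et al., 2014; Kamath et al., 2019). Part (a) below is essentially the user-level lower bound, applied to blocks of $k$ items. Part (b) needs a different coupling.

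**Theorem A.1.** *Let $k\in[m]$, $\varepsilon'\in(0,1]$ and $\delta\le\varepsilon'/(8\sqrt{dm})$. Algorithms that are $(\varepsilon',\delta)$-DP at level $k$ have worst-case excess population risk $\Omega(RG\Phi)$ for convex losses and $\Omega(G^2\Phi^2/\mu)$ for strongly convex losses, where:*

*(a) $\Phi=\min\big\{1,\sqrt{dk}/(\varepsilon'nm)\big\}$ for every $k$;*

*(b) $\Phi=\min\big\{1/\sqrt d,\sqrt d/(\varepsilon'n\sqrt m)\big\}$ if $k\ge\min\big\{m,\sqrt{dm}+\sqrt{m\ln(1/\delta)}\big\}$.*

### A.1 Preliminaries

Fix $p\in(-1,1)^d$. We use a different distribution in each part.

- In case (a), an item is $(s_1,\dots,s_d)/\sqrt d$, where the $s_l$ are independent signs with means $p_l$.
- In case (b), an item is $s$ times the $l$th basis vector, where $l$ is uniform in $[d]$ and $s$ is a sign with mean $p_l$.

The mean of an item is $\gamma p$, with $\gamma=1/\sqrt d$ in case (a) and $\gamma=1/d$ in case (b). Define $Z_i\in\mathbb R^d$ by letting $Z_{i,l}$ be the sum of $s-p_l$ over all signs $s$ that user $i$ holds in coordinate $l$.

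**Lemma A.2.** *Under the assumptions of Theorem A.1, let $f$ take values in $[-1,1]^d$ and be $(\varepsilon',\delta)$-DP for changes to $k$ items of user $i$. Then $\mathbb E\langle f(\boldsymbol x),Z_i\rangle\le\Gamma$, where $\Gamma=5\varepsilon'm\sqrt{d/k}$ in case (a) and $\Gamma=3\varepsilon'\sqrt m$ in case (b).*

*Proof.* Fix $k$-neighbors $\boldsymbol x,\boldsymbol x'$ that differ in row $i$, and fix a vector $Z$. Applying DP to positive and negative parts separately gives
$$\mathbb E\langle f(\boldsymbol x),Z\rangle\le\mathbb E\langle f(\boldsymbol x'),Z\rangle+2\varepsilon'\,\mathbb E|\langle f(\boldsymbol x'),Z\rangle|+2\delta\|Z\|_1.\tag{7}$$

(a) Split row $i$ into at most $2m/k$ blocks of size at most $k$. Let $Z$ be one block's contribution to $Z_i$, and obtain $\boldsymbol x'$ by resampling that block. Then $Z$ is independent of $\boldsymbol x'$, and has independent centered coordinates of variance at most $k$. Averaging (7) bounds the block's contribution by $2\varepsilon'\sqrt{dk}+4\delta dk$. Now sum over the blocks.

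(b) Condition on which coordinate each item of user $i$ occupies, and let $m_l$ items occupy coordinate $l$. Order these $m_l$ items uniformly at random. Draw $b_l,b_l'\sim\operatorname{Bin}(m_l,(1+p_l)/2)$ independently. Give the sign $+1$ to exactly the first $b_l$ items in $\boldsymbol x$, and to exactly the first $b_l'$ items in $\boldsymbol x'$.

The dataset $\boldsymbol x$ has the correct law. The vector $Z_i$ is a function of $(b_l)$, so it is independent of $\boldsymbol x'$. Its coordinates are independent and centered, with total variance at most $m$.

The two datasets differ in $\sum_l|b_l-b_l'|$ items. This has mean at most $\sum_l\sqrt{m_l}\le\sqrt{dm}$. By McDiarmid's inequality for the $2m$ underlying bits, it exceeds its mean by $\sqrt{m\ln(1/\delta)}$ with probability at most $\delta$. So the datasets are $k$-neighbors except with probability $\delta$. Since $\|Z_i\|_1\le2m$, (7) gives
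$$\mathbb E\langle f(\boldsymbol x),Z_i\rangle\le2\varepsilon'\sqrt m+8\delta m\le\Gamma.\qquad∎$$

### A.2 DP-SCO

*Proof of Theorem A.1.* By scaling, it suffices to treat constant $R$, $G$ and $\mu$. Take $\ell(\theta;x)=-\langle\theta,x\rangle$ on $\mathcal K=[-1/\sqrt d,1/\sqrt d]^d$, and let $f$ be $\sqrt d$ times the algorithm's output. The excess risk is
$$\frac\gamma{\sqrt d}\,\mathbb E\big[\|p\|_1-\langle f,p\rangle\big].\tag{8}$$

Differentiating the likelihood gives $\sum_i\mathbb E[f_lZ_{i,l}]=(1-p_l^2)\,\partial_{p_l}\mathbb Ef_l$. Draw $p$ uniformly from $(-w,w)^d$, where $w\le1$. For each $p$, apply Lemma A.2 after multiplying $f_l$ by $(1-p_l^2/w^2)/(1-p_l^2)\in[0,1]$. Integration by parts yields
$$n\Gamma\ge\mathbb E_p\sum_l\Big(1-\frac{p_l^2}{w^2}\Big)\partial_{p_l}\mathbb Ef_l=\frac2{w^2}\,\mathbb E\langle f,p\rangle.$$
Take $w=\min\{1,d/(2n\Gamma)\}$. Then $\mathbb E\langle f,p\rangle\le wd/4$, while $\mathbb E\|p\|_1=wd/2$. So the average of (8) is at least $\gamma\sqrt d\,w/4=\Omega(\Phi)$.

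For strongly convex losses, take $\ell(\theta;x)=\frac12\|\theta-x\|^2$ on the unit ball, and let $f$ be the sign vector of the output $\widehat\theta$. Then (8) is at most $2\,\mathbb E\|\widehat\theta-\gamma p\|$. Hence the excess risk $\frac12\mathbb E\|\widehat\theta-\gamma p\|^2$ is $\Omega(\Phi^2)$ for some $p$. ∎

For the rest of this appendix, assume $d\le m$, $n\ge1/\varepsilon^2$ and $\delta\le\delta_0:=\varepsilon/(8m\sqrt d)$. An $(\varepsilon,\delta)$-graded DP algorithm then satisfies the assumptions of case (b), with $\delta_0$ in place of $\delta$ and
$$k=\min\Big\{m,\big\lceil\sqrt{dm}+\sqrt{m\ln(1/\delta_0)}\big\rceil\Big\},\qquad\varepsilon'=\varepsilon\sqrt{k/m}=\widetilde O\big(\varepsilon(d/m)^{1/4}\big).\tag{9}$$

**Corollary A.3.** *Let $1/\varepsilon^2\le n\le m/\varepsilon^2$ and $d=\lfloor\varepsilon^2n\rfloor$, so that $\xi=\Theta(1/\sqrt{nm})$. Every $(\varepsilon,\delta)$-graded DP algorithm has worst-case excess population risk*
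$$\widetilde\Omega\left(\Big(\frac m{\varepsilon^2n}\Big)^{1/4}\frac{RG}{\sqrt{nm}}\right).$$

*Proof.* Substitute (9) into Theorem A.1(b). The first term of the minimum does not interfere, since $(m/d)^{1/4}/\sqrt{nm}\le1/\sqrt n\le1/\sqrt d$. ∎

### A.3 DP-ERM

**Theorem A.4.** *Let $d\le m$, $\varepsilon\le1/12$ and $n\ge m/\varepsilon^2$. For strongly convex losses, every $(\varepsilon,\delta)$-graded DP algorithm has worst-case excess empirical risk $\widetilde\Omega\big(G^2\sqrt{dm}/(\mu\varepsilon^2n^2m)\big)$.*

*Proof.* Use the quadratic loss and the distribution of case (b) with $p=0$. This suffices, since an i.i.d. dataset is a mixture of randomly permuted datasets. Let $\bar x$ be the empirical mean, and take $\varepsilon'$ from (9). Put $n'=\lfloor d/(144\varepsilon'^2)\rfloor$, which lies in $[1,n]$.

Let $Z=\sum_{i\le n'}Z_i$, and let $f$ be the sign vector of $N\widehat\theta-\sum_{i>n'}Z_i$. Then
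$$\|Z\|_1-\langle f,Z\rangle\le2\sqrt d\,N\|\widehat\theta-\bar x\|.$$
Each coordinate of $Z$ has variance $v=n'm/d\ge1$ and fourth moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E\|Z\|_1\ge\sqrt{n'md}/2$.

On the other hand, $f$ is private for each of the first $n'$ users. Lemma A.2 gives $\mathbb E\langle f,Z\rangle\le3n'\varepsilon'\sqrt m\le\sqrt{n'md}/4$. Therefore
$$\mathbb E\|\widehat\theta-\bar x\|\ge\frac{\sqrt{n'm}}{8N}=\Omega\Big(\frac{\sqrt d}{\varepsilon'n\sqrt m}\Big).$$
Squaring and applying (9) proves the theorem. ∎

## B An Improved Stabilizer in Low Dimension

**Theorem B.1.** *If $d\le m$ and $n\ge C\kappa^2m^2$, there is an $(O(L),\,2\sqrt m,\,2\sqrt{dm})$-stabilizer.*

We show that the sum of a row is Hölder continuous with exponent $1/2$ on typical rows, with respect to a smaller matrix $H$ than before. We then extend it to all rows, in the spirit of Minty (1970).

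Given an array $g$, let
$$A=\frac1n\sum_{i,j}g_{i,j}g_{i,j}^\top,\qquad s=\sqrt{m/d},\qquad\widehat H=H=sI+A/s.$$
Then $H\succeq I$, $H^2\succeq A$ and $\operatorname{tr}H\le2\sqrt{dm}$. Write $\|y\|_*=\|H^{-1/2}y\|$.

A *row* is any tuple $z=(z_1,\dots,z_m)$ of vectors in the unit ball. Define
$$\begin{aligned}
Y(z)&=\textstyle\sum_jz_j,\qquad u(z)=H^{-1}\big(Y(z)-\frac1n\sum_{i,j}g_{i,j}\big),\\
\operatorname{tail}(u)&=\textstyle\frac1n\sum_{i,j}\big(|\langle g_{i,j},u\rangle|-L\big)_+,\\
\operatorname{exc}(z)&=\max_{\|u\|\le2m}\Big[\textstyle\sum_j\big(|\langle z_j,u\rangle|-256L\big)_+-32\operatorname{tail}(u)-\frac14\|u\|^2\Big],\\
\operatorname{def}(z)&=\operatorname{exc}(z)+32\operatorname{tail}(u(z)).
\end{aligned}$$
The *defect* $\operatorname{def}(z)$ is small when two things hold. The row has tails no heavier than those of the array, and its centered sum correlates with few vectors of the array. Put $\tau=128L^2$.

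**Lemma B.2.** *If $z,z'$ differ in $k$ entries, then*
$$\|Y(z)-Y(z')\|_*^2\le1536Lk+3\operatorname{def}(z)+3\operatorname{def}(z').$$

*Proof.* Let $h=Y(z)-Y(z')$ and $u=\frac12H^{-1}h=\frac12(u(z)-u(z'))$. Then $\|u\|\le2m$ and $\|u\|^2\le\frac14\|h\|_*^2$. Summing over the changed entries gives
$$\tfrac12\|h\|_*^2=\langle h,u\rangle\le512Lk+\operatorname{exc}(z)+\operatorname{exc}(z')+64\operatorname{tail}(u)+\tfrac12\|u\|^2.$$
Since $\operatorname{tail}$ is convex and even, $2\operatorname{tail}(u)\le\operatorname{tail}(u(z))+\operatorname{tail}(u(z'))$. Thus $\frac38\|h\|_*^2\le512Lk+\operatorname{def}(z)+\operatorname{def}(z')$. ∎

**Lemma B.3.** *With probability at least $1-N^{-4}$, every row of $g^\pi$ has defect at most $\tau$.*

*Proof.* Fix a row $z$ of $g^\pi$. Exponential moments of sums sampled without replacement are at most those with replacement (Hoeffding, 1963).

For each vector $v$ of the array, $\langle v,u(z)\rangle$ is a centered sum of bounded terms. Their total variance is at most $v^\top H^{-1}AH^{-1}v\le1$. By Bernstein's inequality, $\operatorname{tail}(u(z))=0$ except with probability $Ne^{-\Omega(L)}$.

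To bound $\operatorname{exc}(z)$, we use the PAC-Bayes margin argument (Langford & Shawe-Taylor, 2002). Fix a scale $\rho\in\{64L,128L,256L,\dots\}$ with $\rho\le m/2$. For $v\in\mathbb R^d$, let $X(v)=\#\{j:|\langle z_j,v\rangle|>3\rho\}$, and let $\bar X(v)$ be its mean over $\pi$. Then $\mathbb E_\pi e^{X(v)-2\bar X(v)}\le1$.

By Markov's inequality, except with probability $e^{-L}$, the average of $e^{X(v)-2\bar X(v)}$ over $v\sim\mathcal N(0,\rho^2I/L)$ is at most $e^L$. On this event, the Donsker–Varadhan inequality gives, for every $u$ and $v\sim\mathcal N(u,\rho^2I/L)$,
$$\mathbb E_vX(v)\le2\,\mathbb E_v\bar X(v)+\frac{L\|u\|^2}{2\rho^2}+L.$$
Passing from $u$ to $v$ changes each inner product by more than $\rho$ with probability at most $2e^{-L/2}\le1/(2m)$. Hence
$$\#\{j:|\langle z_j,u\rangle|>4\rho\}\le\frac4n\#\{(i,j):|\langle g_{i,j},u\rangle|>2\rho\}+\frac{L\|u\|^2}{\rho^2}+4L.$$

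Multiply by $4\rho$ and sum over the scales $\rho<\|u\|/4$. The left side becomes at least $\sum_j(|\langle z_j,u\rangle|-256L)_+$. The three terms on the right contribute at most
$$32\operatorname{tail}(u),\qquad\tfrac18\|u\|^2,\qquad8L\|u\|\le\tfrac18\|u\|^2+\tau,$$
respectively. So $\operatorname{exc}(z)\le\tau$. A union bound over rows and scales finishes the proof. ∎

*Proof of Theorem B.1.* Let $d_{\rm H}$ denote Hamming distance between rows, and define
$$F_z(y)=\sup_{z'}\Big[\|y-Y(z')\|_*^2-24\tau\,d_{\rm H}(z,z')-3\big(\operatorname{def}(z')-2\tau\big)_+\Big].$$
Let $y(z)$ minimize $F_z$ over $\|y\|\le m$, and set $\psi=\sum_iy(g_i)$, where $g_i$ is row $i$. We need three facts.

1. *If $\operatorname{def}(z)\le2\tau$, then $y(z)=Y(z)$.* Indeed, Lemma B.2 gives $F_z(Y(z))\le0$, while the choice $z'=z$ gives $F_z(y)\ge\|y-Y(z)\|_*^2$.

2. *If $F_z$ is perturbed by at most $\gamma$ on the ball, its minimizer moves by at most $\sqrt{2\gamma}$ in $\|\cdot\|_*$.* This holds because $F_z-\|\cdot\|_*^2$ is convex.

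3. *Replacing $g$ by a $k$-neighbor changes $\operatorname{def}(z)$ and $F_z(y)$ by at most $C_0m^2k/n$, for each fixed $z$ and $\|y\|\le m$, where $C_0$ is an absolute constant.* Indeed, $\|H^{-1}-H'^{-1}\|_{\rm op}\le\|H-H'\|_F\le2k/n$, so $u(z)$ moves by $O(mk/n)$. The function $\operatorname{tail}$ is $m$-Lipschitz, and at a fixed $\|u\|\le2m$ it changes by $O(mk/n)$.

Define
$$Q=\min_{t\ge0}\Big[\frac{nt}{C_0m^{5/2}}+\#\{i:\operatorname{def}(g_i)>\tau+t\}\Big].$$

**(S1).** Increase $t$ by $C_0m^2k/n$ and count the changed row. By Fact 3, $Q'\le Q+k/\sqrt m+1\le Q+2\sqrt k$.

**(S2).** The matrix condition holds because $2k/n\le2\sqrt m\cdot\sqrt k/n$. Suppose $Q\le3\kappa$. Since $n\ge C\kappa^2m^2$ and $\kappa\ge\sqrt m$, both the optimal $t$ and $C_0m^2k/n$ are at most $1$. So all but $3\kappa$ of the unchanged rows have defect at most $2\tau$ with respect to both arrays. By Fact 1, their contributions to $\psi$ do not move.

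By Facts 2 and 3, the other unchanged rows move by $O(\kappa m\sqrt{k/n})=O(\sqrt k)$ in total. For the changed row, $F$ changes by at most $24\tau k+1$, so its contribution moves by $O(L\sqrt k)$.

**(S3).** This follows from Lemma B.3 and Fact 1. ∎
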